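# Short Proofs for Open/Closed-loop Active Learning in Data-driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning asks which data samples help to identify an unknown system. For linear systems with bounded disturbances, Feng, Shi, Shi and Zheng answered this with two theorems. The open-loop theorem says exactly when a new sample can lower a bound on the volume of the admissible systems. The closed-loop theorem says that their learning program is always feasible, and that a sample rejected by their selection test cannot improve its value. We prove both at full strength in a few lines each. The first follows from a binomial expansion. The second follows from one substitution of weights, which also covers all previously rejected samples at once. Their third theorem asserts recursive feasibility and stability of a predictive controller. We show by a scalar example that its feasibility assertion is false as stated. We then prove both properties for a controller with modified constraints, assuming their matrix inequalities, compact constraint sets, a robustly invariant terminal set and initial feasibility.

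## I. Introduction

Noisy data determine a set of systems rather than a single model. When the disturbance is bounded, this set can be enclosed in a matrix ellipsoid, and a controller can be designed for the whole ellipsoid [2], [3]. Feng, Shi, Shi and Zheng [1] shrink the ellipsoid in two stages: they design inputs in open loop, and they select samples in closed loop. Each stage rests on one theorem, and we regard these two as the main results of [1]. A third theorem concerns the controller that uses the learned ellipsoids.

The open-loop question belongs to optimal experiment design. Once the weights are normalized, the threshold in [1, Thm. 1] is the one in the equivalence theorem of Kiefer and Wolfowitz [4], and the weight update is that of the Fedorov–Wynn method [5], [6]. Both [1] and the usual textbook argument obtain the threshold by differentiating along a rank-one update. A different measure for online input design has recently been studied in [7].

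For closed-loop data, attaching a nonnegative multiplier to each sample is an established device [3], [8], and a selection rule for polyhedral sets is given in [9]. The only earlier proof of [1, Thm. 2] that we know is the original. It separates two cases, evaluates a matrix inequality at the unknown true system to determine the sign of a scalar, and then rescales the weights by that scalar.

Another related subject is robust adaptive predictive control. Optimizing perturbations of a fixed feedback is classical [10]. Recursive feasibility under shrinking parameter sets is established in [11]–[13], by means of nested tubes and invariant terminal sets. Our modified controller uses these ideas.

This note makes three contributions.

1. We prove [1, Thm. 1] without differentiation, obtaining both directions from one identity (Theorem 1). The criterion itself is classical, and we claim only a shorter derivation.
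2. We prove [1, Thm. 2] by moving the weight of a rejected sample onto the stored samples (Theorem 2). The argument has no cases, no division and no reference to the true system. It extends to the whole history of rejected samples (Corollary 1).
3. We do not prove [1, Thm. 3] as stated, because its first assertion is false (Proposition 1). With modified constraints and an added invariance assumption, we prove that an initially feasible controller stays feasible and drives the state to an explicit bounded set (Theorem 3).

Sections II and III fix the setting and the questions. Sections IV and V contain the two main proofs, and Section VI treats the controller. No lemma of [1] is used. All references to [1] are to its arXiv version.

*Notation:* $S_{[i]}$ is the $i$th column of $S$, and $\succeq$ is the semidefinite order. $\mathcal D$ denotes the nonnegative diagonal matrices of the appropriate size. We write $\|x\|_P=(x^\top Px)^{1/2}$. The symbol $\oplus$ is the Minkowski sum, and $\mathbb X\ominus\mathbb Y=\{x\mid x+\mathbb Y\subseteq\mathbb X\}$.

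## II. Preliminaries

Consider the system
$$x(k+1)=\mathcal Ax(k)+\mathcal Bu(k)+w(k),\tag{1}$$
where $x(k)\in\mathbb R^{n_x}$, $u(k)\in\mathbb R^{n_u}$, and $w(k)\in\mathcal W=\{w\mid w^\top w<\delta\}$ with $\delta>0$. The matrix $\Delta_r=[\mathcal A\ \ \mathcal B]$ is unknown. Put $h(k)=[x(k)^\top\ u(k)^\top]^\top$, $n_h=n_x+n_u$, and $\Pi=\operatorname{diag}(I_{n_x},0_{n_h})$.

### A. Admissible System Ellipsoids

A sample is a pair $(h,\dot x)=(h(j),x(j+1))$. Samples are stored as the columns of $H$ and $\dot X$. For $\Lambda=\operatorname{diag}(\lambda_i)\in\mathcal D$, define
$$\xi(h,\dot x)=\delta\Pi-\begin{bmatrix}\dot x\\-h\end{bmatrix}\begin{bmatrix}\dot x\\-h\end{bmatrix}^{\top},\qquad \Xi(H,\dot X,\Lambda)=\sum_i\lambda_i\,\xi(H_{[i]},\dot X_{[i]}).\tag{2}$$
Let $\mathcal C(H,\dot X,\Lambda)$ be the set of matrices $\Delta$ satisfying
$$[I\ \ \Delta]\,\Xi(H,\dot X,\Lambda)\,[I\ \ \Delta]^\top\succeq0.\tag{3}$$
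At $\Delta=\Delta_r$ the left side equals $\sum_i\lambda_i(\delta I-w_iw_i^\top)$, where $w_i$ is the disturbance in the $i$th sample. Hence the set contains $\Delta_r$.

The set is called an *admissible system ellipsoid* (ASE) if $H\Lambda H^\top\succ0$. Completing the square in (3) shows that an ASE is compact and convex, and is symmetric about its center $\dot X\Lambda H^\top(H\Lambda H^\top)^{-1}$. The volume bound of [1] is
$$\hat\mu(H,\Lambda)=\beta\,(\delta\operatorname{tr}\Lambda)^{n_xn_h/2}\det(H\Lambda H^\top)^{-n_x/2},\tag{4}$$
where $\beta>0$ depends only on the dimensions. We use (4) only as a definition.

### B. Selection of Closed-loop Data

Start from data $(H_0,\dot X_0,\Lambda_0)$ that define an ASE. Write
$$\Xi_k=\Xi(H_k,\dot X_k,\Lambda_k),\qquad \mathcal C_k=\mathcal C(H_k,\dot X_k,\Lambda_k),\qquad \xi_k=\xi(h(k-1),x(k)).$$
At instant $k\ge1$, the new sample is *rejected* if
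$$\xi_k\succeq\alpha\,\Xi_{k-1}\quad\text{for some }\alpha\ge0.\tag{5}$$
The data and weights then stay unchanged. Otherwise the sample is appended to form $(H_k,\dot X_k)$, and $\Lambda_k$ is an optimal $\Lambda$ in
$$\max_{\Lambda\in\mathcal D,\ \sigma\ge0}\ \sigma\qquad\text{s.t.}\qquad \Xi_{k-1}-\Xi(H_k,\dot X_k,\Lambda)\succeq\sigma\Pi.\tag{6}$$
In either case, $\sigma^\star(k)$ denotes the optimal value of (6). We write $\sigma^+(k)$ for its value when the new sample is appended regardless of (5).

### C. Adaptive Tube-based Predictive Control

This subsection is needed only in Section VI. Let $l(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. The hypothesis of [1, Thm. 3] is that some $Y\succ0$, $L$ and $\alpha_0\ge0$ satisfy
$$\Gamma\succ0,\qquad\begin{bmatrix}\operatorname{diag}(Y,0)-\alpha_0\Xi_0&S\\S^\top&\Gamma\end{bmatrix}\succeq0,\tag{7}$$
where
$$\Gamma=\begin{bmatrix}R^{-1}&L&0\\L^\top&Y&Y\\0&Y&Q^{-1}\end{bmatrix},\qquad S=\begin{bmatrix}0&0&0\\0&Y&0\\0&L&0\end{bmatrix}.$$
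Set $P=Y^{-1}$, $K=LP$, and $\Delta_K=A+BK$ for $\Delta=[A\ \ B]$. Let $\bar\Delta(k)=[\bar A(k)\ \ \bar B(k)]$ be the center of $\mathcal C_k$. The nominal state, the error and the applied input are
$$\bar x(k+1)=\bar A(k)\bar x(k)+\bar B(k)\bar u(k),\qquad e(k)=x(k)-\bar x(k),\qquad u(k)=Ke(k)+\bar u(k).\tag{8}$$

The state and input constraint sets $\mathcal X$ and $\mathcal U$ are convex and contain the origin. In [1], $\bar u(k)$ is the first input of a minimizer of
$$V_s=\sum_{i=0}^{N-1}l(\bar x_i,\bar u_i)+\|\bar x_N\|_P^2,\qquad \bar x_{i+1}=\bar A(k)\bar x_i+\bar B(k)\bar u_i,$$
subject to
$$\bar x_i\in\mathcal X\ominus E_{i|k},\quad \bar u_i\in\mathcal U\ominus KE_{i|k}\quad(0\le i<N),\qquad \bar x_N\in\mathcal X_T\ominus E_{N|k}.\tag{9}$$
The error sets are given by $E_{0|k}=\{e(k)\}$ and
$$E_{i+1|k}=\{\Delta_Ke+(\Delta'-\bar\Delta(k))h+w\mid \Delta,\Delta'\in\mathcal C_k,\ e\in E_{i|k},\ h\in\mathcal X\times\mathcal U,\ w\in\mathcal W\}.$$
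The terminal set $\mathcal X_T$ is the largest $P$-norm ball about the origin with $K\mathcal X_T\subseteq\mathcal U\ominus KE_\infty$. Here $E_\infty$ is a bounded set containing every $E_{i|0}$.

The initial condition appears in [1] both as $\bar x_0=x(k)$ and as $\bar x_0=\bar x(k)$. Our counterexample covers both, whether or not $\bar x(k)$ is reset to $x(k)$.

## III. Problem Formulation

The three theorems of [1] address the following questions.

**Problem 1.** When can one more open-loop sample, suitably weighted, decrease $\hat\mu$?

**Problem 2.** Is (6) always feasible, and can a rejected sample increase its value?

**Problem 3.** Does the controller stay feasible and keep the state bounded while $\mathcal C_k$ is updated?

## IV. Open-loop Active Learning

Let $x$ be the current state and $\mathcal U_o$ the set of allowed open-loop inputs. For $u\in\mathcal U_o$ and $\lambda>0$, put $h=[x^\top\ u^\top]^\top$, $H_+=[H\ \ h]$ and $\Lambda_+=\operatorname{diag}(\Lambda,\lambda)$.

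**Theorem 1** ([1, Thm. 1]). *Let $\mathcal C(H,\dot X,\Lambda)$ be an ASE. Some $u\in\mathcal U_o$ and $\lambda>0$ give $\hat\mu(H_+,\Lambda_+)<\hat\mu(H,\Lambda)$ if and only if some $u\in\mathcal U_o$ satisfies*
$$h^\top(H\Lambda H^\top)^{-1}h>n_h/\operatorname{tr}\Lambda.\tag{10}$$

*Proof.* Fix $u$. Put $M=H\Lambda H^\top$, $v=M^{-1/2}h$, $s=\lambda/\operatorname{tr}\Lambda$ and $g=v^\top v\operatorname{tr}\Lambda$. The matrix $I+\lambda vv^\top$ fixes $v^\perp$ and multiplies $v$ by $1+gs$, so $\det(M+\lambda hh^\top)=(1+gs)\det M$. By (4) and the binomial theorem,
$$\left(\frac{\hat\mu(H_+,\Lambda_+)}{\hat\mu(H,\Lambda)}\right)^{2/n_x}=\frac{(1+s)^{n_h}}{1+gs}=1+\frac{s}{1+gs}\Big(n_h-g+\sum_{j=2}^{n_h}\binom{n_h}{j}s^{j-1}\Big).\tag{11}$$
The last sum is nonnegative and tends to zero with $s$. Hence (11) is less than $1$ for some $s>0$ exactly when $g>n_h$, which is (10). ∎

**Remark 1.** The optimal weight also needs no differentiation. Let $g>n_h$, and take the number $1+gs$ together with $n_h-1$ copies of $(g-1)/(n_h-1)$. Their sum is $g(1+s)$, so the arithmetic–geometric mean inequality gives
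$$\frac{(1+s)^{n_h}}{1+gs}\ge\Big(\frac{n_h}{g}\Big)^{n_h}\Big(\frac{g-1}{n_h-1}\Big)^{n_h-1}.$$
Equality holds exactly when the numbers coincide, that is, at $s=(g-n_h)/((n_h-1)g)$. This is the weight used in [1].

## V. Closed-loop Active Learning

The matrix $\Xi_{k-1}$ in the test (5) is itself a nonnegative combination of stored samples. Any weight placed on a rejected sample can therefore be passed to those samples.

**Theorem 2** ([1, Thm. 2]). *For the scheme of Section II-B and every $k\ge1$:*

1. *problem (6) is feasible;*
2. *if (5) holds, then $\sigma^\star(k)\ge\sigma^+(k)$.*

*Proof.* For 1), take $\sigma=0$ and $\Lambda=\Lambda_{k-1}$, padded with a zero if a sample was appended.

For 2), let $(\operatorname{diag}(\Lambda,\lambda),\sigma)$ be feasible with the new sample included. Since $(H_k,\dot X_k)=(H_{k-1},\dot X_{k-1})$, linearity in (2) and the test (5) give
$$\begin{aligned}\Xi(H_k,\dot X_k,\Lambda+\lambda\alpha\Lambda_{k-1})&=\Xi(H_k,\dot X_k,\Lambda)+\lambda\alpha\,\Xi_{k-1}\\&\preceq\Xi(H_k,\dot X_k,\Lambda)+\lambda\,\xi_k\ \preceq\ \Xi_{k-1}-\sigma\Pi.\end{aligned}\tag{12}$$
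So the same $\sigma$ is feasible without that sample. ∎

Theorem 2 concerns a sample only at the instant of its rejection. The same substitution shows that the sample cannot become useful later.

**Corollary 1.** *For every $k\ge1$, the value of (6) is unchanged if all samples rejected at instants $1,\dots,k$ are appended to $(H_k,\dot X_k)$. In particular, $\sigma^\star(k)=\sigma^+(k)$.*

*Proof.* Zero weights show that the value cannot fall. If sample $j\le k$ was rejected, then $\xi_j\succeq\alpha_j\Xi_{j-1}$ for some $\alpha_j\ge0$, and $\Xi_{j-1}$ is a nonnegative combination of samples still stored at instant $k$. Replacing each term $\lambda_j\xi_j$ by $\lambda_j\alpha_j\Xi_{j-1}$ preserves feasibility, as in (12). So the value cannot rise. ∎

**Remark 2.** The maximum in (6) is attained, as [1] implicitly assumes. Multiplying the constraint by $[I\ \ \Delta_r]$ and its transpose bounds $\sigma I+\sum_i\lambda_i(\delta I-w_iw_i^\top)$ from above. Each $\delta I-w_iw_i^\top$ is positive definite, so the feasible set is compact.

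## VI. Adaptive Data-driven Predictive Control

We now turn to Problem 3. The statement of [1, Thm. 3] is that (7) makes the problem with constraints (9) recursively feasible, and that the resulting inputs steer the state to a bounded set.

### A. Loss of Feasibility

The proof in [1] argues that the shifted plan ends in $\mathcal X_T$, whereas (9) requires it to end in $\mathcal X_T\ominus E_{N|k+1}$. This gap cannot be closed under the stated hypotheses.

**Proposition 1.** *For every $N\ge1$, there is a scalar instance satisfying (7) and $\mathcal X_T\subseteq\mathcal X$ in which (9) is feasible at $k=0$ and infeasible at $k=1$.*

*Proof.* Take $\mathcal A=1/2$, $\mathcal B=1$, $\delta=1$, $Q=R=1/10$ and $0<\varepsilon\le1/10$. Let $m=\sqrt2/\varepsilon$. A disturbance-free experiment from the origin with inputs $m,0$ gives
$$H_0=\begin{bmatrix}0&m\\m&0\end{bmatrix},\qquad\dot X_0=[m\ \ m/2].$$
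With $\Lambda_0=I$, the set $\mathcal C_0$ is the disc of radius $\varepsilon$ about $\Delta_r$. Appendix B verifies (7) for $Y=1$ and $L=-\varepsilon$, so $P=1$ and $K=-\varepsilon$.

Let $x(0)=\bar x(0)=0$, $\mathcal X=[-3,3]$ and $\mathcal U=[-\varepsilon\kappa,\varepsilon\kappa]$, where $\kappa=4-\frac32 2^{-N}$. Put
$$\nu=1+\varepsilon\sqrt{9+\varepsilon^2\kappa^2},\qquad\theta=\tfrac12-\varepsilon+\varepsilon\sqrt{1+\varepsilon^2}.$$
Then $E_{i|0}$ is a symmetric interval of radius $\eta_i=\nu(1-\theta^i)/(1-\theta)$. Take the smallest closed choice $E_\infty=[-\eta,\eta]$, where $\eta=\nu/(1-\theta)$. This gives $\mathcal X_T=[-\tau,\tau]$ with $\tau=\kappa-\eta$. As $\varepsilon\to0$,
$$\eta\to2,\qquad\eta_N\to2-2\cdot2^{-N},\qquad\tau\to2-\tfrac32 2^{-N}.$$

For small $\varepsilon$ we thus have $\eta<3$ and $0<\eta_N<\tau<3$. The zero plan is then feasible at $k=0$. It is the only plan of zero cost, so $u(0)=0$.

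Let $w(0)=3/4$, so that $x(1)=3/4$. Since $\xi_1=\frac7{16}\Pi\succeq0$, the sample is rejected and $\bar\Delta(1)=\Delta_r$.

Suppose that a plan is feasible at $k=1$. For $0<w<1$, define $e_0=e(1)$ and $e_{i+1}=(\frac12-\varepsilon)e_i+w$, so that $e_i\in E_{i|1}$. Put $z_i=\bar x_i+e_i$ and $u_i=\bar u_i+Ke_i$. By (9),
$$z_{i+1}=\tfrac12z_i+u_i+w,\qquad |u_i|\le\varepsilon\kappa,\qquad z_N\le\tau.$$
Under each initialization in Section II-C, $z_0\ge3/4$. Letting $w\to1$ gives
$$\tau\ge\tfrac34 2^{-N}+(2-2\cdot2^{-N})(1-\varepsilon\kappa).$$
As $\varepsilon\to0$, the right side tends to $2-\frac54 2^{-N}$, which exceeds the limit of $\tau$. For small $\varepsilon$ this is a contradiction. ∎

**Remark 3.** The feasibility proof in [1] uses $\ominus$ in our sense, but the notation section of [1] defines it as $\{x-y\mid x\in\mathbb X,\ y\in\mathbb Y\}$. The assertion also fails under that reading. Take $N=1$ and $\mathcal X=[-\frac12,\frac12]$ above. The zero plan is again optimal at $k=0$. At $k=1$, the first constraint in (9) reads $z_0\in\mathcal X$, while $z_0\ge3/4$.

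### B. Recursive Feasibility and Stability with Modified Constraints

We keep the learning scheme, the cost $V_s$ and the control law (8), and replace only the constraints (9). Two short lemmas are needed. The first is the sufficiency part of [1, Lemma 11], and Appendix A proves it by one substitution.

**Lemma 1.** *If (7) holds, then for all $\Delta\in\mathcal C_0$ and all $x$,*
$$\|\Delta_Kx\|_P^2\le\|x\|_P^2-l(x,Kx).\tag{13}$$

Since $Q\succ0$, we can fix $\rho\in[0,1)$ with $\rho^2P\succeq P-Q$. Then (13) gives $\|\Delta_Kx\|_P\le\rho\|x\|_P$. Put $\omega=\sup_{w\in\mathcal W}\|w\|_P$.

The second lemma controls the motion of the nominal model. A similar bound for hypercubes is used in [13].

**Lemma 2.** *The sets $\mathcal C_k$ are ASEs with $\mathcal C_{k+1}\subseteq\mathcal C_k$, and $\sum_k\|\bar\Delta(k+1)-\bar\Delta(k)\|<\infty$.*

*Proof.* The scheme ensures $\Xi_{k+1}\preceq\Xi_k$. This gives the inclusion, and the lower right blocks give $H_k\Lambda_kH_k^\top\succeq H_0\Lambda_0H_0^\top\succ0$. The minimum and the maximum over $\mathcal C_k$ of any fixed matrix entry are bounded monotone sequences. By symmetry, their average is the corresponding entry of $\bar\Delta(k)$, which therefore has summable increments. ∎

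Assume that $\mathcal X$ and $\mathcal U$ are compact, and that a compact set $\mathcal X_f$ satisfies
$$\mathcal X_f\subseteq\mathcal X,\qquad K\mathcal X_f\subseteq\mathcal U,\qquad\Delta_K\mathcal X_f\oplus\mathcal W\subseteq\mathcal X_f\quad\text{for all }\Delta\in\mathcal C_0.\tag{14}$$
The last inclusion holds for every $P$-norm ball about the origin of radius at least $\omega/(1-\rho)$.

Following [10]–[12], we take the perturbations $c=(c_0,\dots,c_{N-1})$ of the feedback $Kx$ as decision variables. Let $\mathcal F_k$ be the set of $c$ for which every trajectory
$$z_0=x(k),\qquad z_{i+1}=\Delta_i\begin{bmatrix}z_i\\Kz_i+c_i\end{bmatrix}+w_i,\qquad\Delta_i\in\mathcal C_k,\quad w_i\in\mathcal W,\tag{15}$$
satisfies $z_i\in\mathcal X$ and $Kz_i+c_i\in\mathcal U$ for $i<N$, and $z_N\in\mathcal X_f$. The sets $\mathcal F_k$ are closed. They are also uniformly bounded, because $c_i\in\mathcal U\oplus(-K\mathcal X)$.

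Write $V_s(\Delta,\bar x,c)$ for the cost along the model $\Delta$, starting from $\bar x_0=\bar x$ with inputs $\bar u_i=K\bar x_i+c_i$. The modified controller sets $\bar x(0)=x(0)$ and chooses
$$c(k)\in\arg\min_{c\in\mathcal F_k}V_s(\bar\Delta(k),\bar x(k),c),\qquad\bar u(k)=K\bar x(k)+c_0(k).\tag{16}$$
By (8), the applied input is $u(k)=Kx(k)+c_0(k)$.

**Theorem 3.** *Let $\mathcal X$, $\mathcal U$ and $\mathcal X_f$ be compact, let (7) and (14) hold, and let $\mathcal F_0\ne\emptyset$. Under the controller (8), (16):*

1. *$\mathcal F_k\neq\emptyset$, $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$ for all $k$;*
2. *$\bar x(k)\to0$, $\bar u(k)\to0$, and $\limsup_k\|x(k)\|_P\le\omega/(1-\rho)$.*

*Proof.* Suppose that $\mathcal F_k\ne\emptyset$, and put $c^+=(c_1(k),\dots,c_{N-1}(k),0)$. Take any trajectory $z_0,\dots,z_N$ of (15) for $c^+$ at instant $k+1$. Since $\Delta_r\in\mathcal C_k$ and $\mathcal C_{k+1}\subseteq\mathcal C_k$, the sequence $x(k),z_0,\dots,z_{N-1}$ is a trajectory for $c(k)$ at instant $k$. Hence the constraints hold for $i<N-1$, and $z_{N-1}\in\mathcal X_f$. Condition (14) supplies the remaining constraints, so $c^+\in\mathcal F_{k+1}$. Induction and the constraints at $i=0$ prove 1).

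For 2), the sequence $\bar x(k)$ is bounded, because
$$\|\bar x(k+1)\|_P\le\rho\|\bar x(k)\|_P+\|\bar B(k)c_0(k)\|_P.$$
The cost is a polynomial, so it has a Lipschitz constant $C$ on the bounded set of arguments that occur. Let $V_k^\star$ be the optimal value in (16). Using $c^+\in\mathcal F_{k+1}$, and then (13) at the last predicted state, we obtain
$$\begin{aligned}V^\star_{k+1}&\le V_s(\bar\Delta(k),\bar x(k+1),c^+)+C\|\bar\Delta(k+1)-\bar\Delta(k)\|\\&\le V_k^\star-l(\bar x(k),\bar u(k))+C\|\bar\Delta(k+1)-\bar\Delta(k)\|.\end{aligned}$$
Summing and applying Lemma 2 gives $\sum_kl(\bar x(k),\bar u(k))<\infty$. Thus $\bar x(k)$, $\bar u(k)$ and $c_0(k)$ tend to zero. The final claim follows from
$$\|x(k+1)\|_P\le\rho\|x(k)\|_P+\|\mathcal Bc_0(k)\|_P+\omega.\qquad∎$$

**Remark 4.** Consider a plan satisfying (9) with $\bar x_0=\bar x(k)$ and $(\bar x_i,\bar u_i)\in\mathcal X\times\mathcal U$ for $i<N$. Put $c_i=\bar u_i-K\bar x_i$. Induction gives $z_i-\bar x_i\in E_{i|k}$ along (15), so $c\in\mathcal F_k$ when $\mathcal X_f=\mathcal X_T$. The new tube therefore loses none of these plans.

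The substantive new assumption is the invariance in (14). It cannot be dropped, since the proof of Proposition 1 also applies to (16) with $\mathcal X_f=\mathcal X_T$. Like (9), the set $\mathcal F_k$ involves exact reachable sets, and we make no claim about the cost of computing it.

## VII. Conclusion

Both active learning theorems of [1] have proofs of a few lines. The open-loop criterion is the sign of the first-order term in a binomial expansion. The closed-loop guarantee holds because the weight of a rejected sample can be transferred to stored samples, at that instant or any later one. The accompanying feasibility theorem is false as stated. With compact constraints imposed on the true reachable states and an invariant terminal set, an initially feasible controller satisfying (7) remains feasible and its state converges to an explicit bounded set.

## Appendix

### A. Proof of Lemma 1

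The quadratic form of the second matrix in (7), evaluated at $(p,y,a,q,b)$ with $y\in\mathbb R^{n_h}$, is
$$\begin{aligned}&p^\top Yp-\alpha_0\begin{bmatrix}p\\y\end{bmatrix}^\top\Xi_0\begin{bmatrix}p\\y\end{bmatrix}+2y^\top\begin{bmatrix}Y\\L\end{bmatrix}q\\&\qquad+a^\top R^{-1}a+2a^\top Lq+q^\top Yq+2q^\top Yb+b^\top Q^{-1}b.\end{aligned}\tag{17}$$
Substitute $p=-P\Delta_Kx$, $y=\Delta^\top p$, $a=-RKx$, $q=Px$ and $b=-Qx$. By (3), the term containing $\Xi_0$ contributes at most zero. The other terms sum to $\|x\|_P^2-\|\Delta_Kx\|_P^2-l(x,Kx)$. Since (17) is nonnegative, (13) follows. ∎

### B. Verification of (7) in Proposition 1

Take $Y=1$, $L=-\varepsilon$ and $\alpha_0=1/8$. With $\zeta=y-p\Delta_r^\top$, the data give
$$\begin{bmatrix}p\\y\end{bmatrix}^\top\Xi_0\begin{bmatrix}p\\y\end{bmatrix}=2p^2-\frac{2\|\zeta\|^2}{\varepsilon^2}.$$
The minimum over $a$ and $b$ of the second line of (17) is $\gamma q^2$, where $\gamma=0.9-0.1\varepsilon^2\ge0.89$. In particular, $\Gamma\succ0$. Minimizing (17) over $q$ as well leaves
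$$\frac34p^2+\frac{\|\zeta\|^2}{4\varepsilon^2}-\frac{\big((\frac12-\varepsilon)p+\zeta_1-\varepsilon\zeta_2\big)^2}{\gamma}.$$
The last fraction is at most $(0.5p^2+2.02\|\zeta\|^2)/0.89\le0.57p^2+2.3\|\zeta\|^2$. Since $1/(4\varepsilon^2)\ge25$, the expression is nonnegative. ∎
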